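# Limits of Adaptive Density Estimation for Local Treatment Effects with Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Tian and Bareinboim [1] estimate the outcome density of compliers by kernel-smoothing an orthogonal score. Their bandwidth rule presumes a known smoothness for this density and accurate nuisance estimates. We determine how far these presumptions can be removed, for estimation at a point over Hölder classes with overlap and a strong instrument. As in [1], only the complier density has to be smooth in the outcome.

Adapting to the smoothness of the density alone, or of the nuisances alone, costs at most logarithmic factors. Adapting to both can cost a power of the sample size. For example, two classes that each have rate $n^{-1/3}$ have rate $n^{-4/13}$ on their union. Over any compact range of smoothness indices, we give an explicit necessary and sufficient condition for a family of rates to be attained, up to logarithms, by a single estimator. We also show that the polynomial cost disappears when the conditional densities are as smooth in the outcome as the target.

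## 1 Introduction

When a treatment can be offered but not enforced, the offer may serve as an instrument. If nobody acts against the offer, the outcome distribution of the *compliers*, who take the treatment exactly when it is offered, is identified [2, 3]. In a study of 401(k) plans, this is the distribution of assets among workers who enroll because they are eligible. Its density is called the local treatment effect (LTE) density.

The double machine learning (DML) estimator of [1] has pointwise error of order $n^{-2/(d+4)}$ for a $d$-dimensional outcome. This guarantee uses two pieces of knowledge. The bandwidth $h\asymp n^{-1/(d+4)}$ [1, Lemma 5] is tuned to a density with two derivatives. The nuisance estimates must also converge at rate $(nh^d)^{-1/4}$ [1, Corol. 2]. An analyst rarely knows either fact.

One would like to choose the bandwidth from the data, and to add higher-order corrections when the nuisances are rough. For ordinary densities and for scalar causal functionals, such choices cost only logarithmic factors [13, 14, 15]. We show that here the two choices conflict. A narrow peak in the adjusted data may belong to the LTE density, in which case the bandwidth should be small. It may instead come from fine-scale dependence on the covariates, in which case it should be smoothed away.

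Our results concern pointwise risk in the Hölder model of Sec. 2. Upper bounds hold up to logarithmic factors, over compact ranges of smoothness.

1. We characterize all families of rate exponents that one estimator can attain, through closed-form inequalities between pairs of classes (Thms. 1 and 2).
2. Suppose the density has smoothness at most $\bar\gamma$, and put $\bar r=\bar\gamma/(2\bar\gamma+d)$. One estimator achieves exponent $2r/(3-r/\bar r)$ on every class whose minimax exponent is $r$. This cannot be improved for any $r<\bar r$ (Corol. 2).
3. Adaptation is possible throughout the region where the nuisances do not affect the rate. It is impossible on every open set of indices that meets the complementary region (Corols. 1 and 3).
4. The cause is a feature of [1, Assumption 3]: the target is smooth in the outcome, while the conditional densities are only bounded. If they are equally smooth, full adaptation is possible (Thm. 3).

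### 1.1 Related work

**Causal density estimation.** Debiased density estimators are given in [4, 5] under ignorability and in [1] with instruments. Their guarantees assume rates for the nuisance estimates.

**Minimax theory with rough nuisances.** Higher-order estimators and mixture lower bounds for scalar functionals are developed in [6, 7], following [11]. For conditional treatment effects, [8] found an exponent of the same form as our single-class exponent (3); see [9, 10] for recent refinements. These bounds concern one class at a time. We borrow the random-sign perturbations of [7, 11] and the multiresolution expansion of multilinear terms from [6, 12].

**Adaptation.** The logarithmic cost at a point is due to Lepski [13] and Brown and Low [14]. Scalar causal functionals are treated in [15]. For linear functionals in Gaussian white noise, Cai and Low [16] describe adaptation through a modulus between convex classes, and show that its cost can be polynomial. Our pairwise formulation follows their idea, and our selection rule is of Lepski's type. Our functional is nonlinear, and its between-class exponent also depends on whether the roughness of each nuisance can be detected.

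**Contaminated data.** The closest phenomenon is due to Liu and Gao [17]: under arbitrary contamination, a density estimator cannot adapt to both the smoothness and the contamination level. Our data are uncontaminated and the target is point identified. We know of no earlier polynomial obstruction of this kind, or characterization of attainable rates, for a causal density.

## 2 Adaptive LTE estimation – Problem setup

We observe $n$ independent copies of $(Y,X,Z,W)$ with density $p(y,x,z,w)$. The outcome $Y$ lies in $[0,1]^d$, the treatment $X$ and instrument $Z$ are binary, and the covariates $W$ lie in $[0,1]^q$.

The Hölder norm $\|g\|_{\mathcal H^\alpha}$ is the maximum of the sup norms of all partial derivatives of order less than $\alpha$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of those of order $\lceil\alpha\rceil-1$.

**LTE density.** Let $C$ be the event that a unit is a complier, and let $\psi$ be the density of the treated potential outcome given $C$. The untreated case is symmetric. The target is $\psi(y_0)$ for a fixed $y_0\in(0,1)^d$. Write $\nu_z(w)=p(z,w)$, and fix $c_0\in(0,1/4]$ and $L\ge2$.

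**Assumption 1 (Instrument).** Exclusion, independence of the instrument given $W$, and monotonicity hold as in [1]. Also $P(x\mid z,w)>0$, $\nu_z\ge c_0$ and $P(C)\ge c_0$.

**Assumption 2 (Smoothness).** For an index $\lambda=(\gamma,a,b)$ with $\gamma>0$ and $a\ge b>0$,
$$\|\psi\|_{\mathcal H^\gamma}\le L,\qquad \max_z\|\nu_z\|_{\mathcal H^{qa}}\le L,\qquad \sup_{y,x,z}\|p(y,x,z,\cdot)\|_{\mathcal H^{qb}}\le L .$$

Let $\mathcal P_\lambda$ be the resulting class. Thus $a$ is the smoothness, per covariate, of the instrument propensity $\pi$ and of the unknown covariate density. Likewise $b$ is that of the outcome regressions $\theta$. Since $\nu_z$ is a marginal of $p$, requiring $a\ge b$ loses only constants.

For a bounded weight $K$, put $f_z^K(w)=\int K(y)p(y,1,z,w)\,dy$. The identification formula [1, Eq. (1)] reads
$$\Psi[K]\equiv\int(\nu_0+\nu_1)\Big(\frac{f_1^K}{\nu_1}-\frac{f_0^K}{\nu_0}\Big)dw=P(C)\int K\psi\,dy. \tag{1}$$

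**Adaptation.** Fix a compact set $\Lambda_0$ of indices and any $\Lambda\subseteq\Lambda_0$. The symbol $\lesssim$ hides a constant, and $\lessapprox$ hides a fixed power of $\log n$. Both are asserted for large $n$. In upper bounds, the hidden quantities depend only on $d,q,y_0,c_0,L,\Lambda_0$.

**Definition 1 (Attainable exponents).** A function $\rho:\Lambda\to(0,\infty)$ is *attainable* if a single estimator satisfies
$$\sup_{P\in\mathcal P_\lambda}\mathbb E_P|\hat\psi-\psi(y_0)|\lessapprox n^{-\rho(\lambda)}\qquad\text{for all }\lambda\in\Lambda .$$

All proofs are in the Appendix.

## 3 Lower bounds between two classes

We perturb both nuisances on small covariate cells. Two observations in the same cell carry information about the product of the perturbations and about the square of each. These three quantities lead to three exponents, defined for $u,v,D>0$:
$$r_\times=\frac{2(u+v)}{1+(2+D)(u+v)},\qquad r_\pi=\frac{2(u+v)}{1+4u},\qquad r_\theta=\frac{2(u+v)}{1+4v+2D(u+v)} .$$

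A perturbation can be *shared* by two classes, and must then respect the smoothness of both. It can instead be *hidden* in one class, and its square must then be undetectable. In the next definition, $S$ is the set of hidden perturbations.

**Definition 2 (Between-class exponent).** Let $\lambda=(\gamma,a,b)$, $\lambda'=(\gamma',a',b')$ and $D=d/\min(\gamma,\gamma')$. For $S\subseteq\{\pi,\theta\}$, set
$$u=\begin{cases}a&\pi\in S\\ \max(a,a')&\pi\notin S,\end{cases}\qquad v=\begin{cases}b&\theta\in S\\ \max(b,b')&\theta\notin S,\end{cases}\qquad r_S(\lambda,\lambda')=\max_{i\in S\cup\{\times\}}r_i(u,v,D).$$
Define
$$R(\lambda,\lambda')=\min\Big\{\frac1{2+D},\ \min_S r_S(\lambda,\lambda'),\ \min_S r_S(\lambda',\lambda)\Big\}. \tag{2}$$

On the diagonal,
$$r^*(\lambda)\equiv R(\lambda,\lambda)=\min\Big\{\frac1{2+d/\gamma},\ \frac{2}{2+d/\gamma+1/(a+b)}\Big\}. \tag{3}$$
We call $\lambda$ *rough* if $a+b<\gamma/(2\gamma+d)$, that is, if the second term is strictly smaller. Since $r_\times$ increases with $u+v$,
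$$R(\lambda,\lambda')\ge\min\Big\{\frac1{2+D},\ \frac2{2+D+1/\min(a+b,\,a'+b')}\Big\}. \tag{4}$$

**A family of causal models.** Fix a nonzero smooth $\chi$ with compact support in $(0,1)^q$ and $|\chi|\le1$, odd under $w_1\mapsto1-w_1$. Split $[0,1]^q$ into $k$ equal cubes. For $\sigma\in\{\pm1\}^k$, let $U_\sigma$ equal $\sigma_j$ times the rescaled $\chi$ on cube $j$.

Fix a smooth $\varphi$ supported in $[-1,1]^d$ with $\int\varphi=0$ and $|\varphi|\le\varphi(0)=1$. Put $\varphi_h(y)=\varphi((y-y_0)/h)$ for $h\le h_0$, where $h_0$ is the distance from $y_0$ to the boundary.

For $|\epsilon|,|\delta|,|t|\le1/10$, generate data as follows.

- $W$ is uniform, and $P(Z=1\mid W)=(1+\epsilon U_\sigma(W))/2$.
- Independently, a unit is a complier, always-taker or never-taker with probabilities $1/2,1/4,1/4$.
- Given the type and $W$, potential outcomes are independent of $Z$. They are uniform, except that a treated complier's outcome has density $1+\varphi_h(y)(t+\delta U_\sigma)/(1+\epsilon U_\sigma)$.

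Assumption 1 holds. Let $p_0(x,z)$ equal $3/8$ if $x=z$ and $1/8$ otherwise. The observed density is
$$p=p_0(x,z)\{1+(2z-1)\epsilon U_\sigma(w)\}+\tfrac14\,xz\,\varphi_h(y)\{t+\delta U_\sigma(w)\}. \tag{5}$$
Because $\chi$ is odd, the LTE density does not depend on $\sigma$:
$$\psi=1+F\varphi_h,\qquad F=F(\epsilon,\delta,t)=\int_{[0,1]^q}\frac{t-\epsilon\delta\chi^2}{1-\epsilon^2\chi^2}\,dw. \tag{6}$$
Averaging (5) over $\sigma$ leaves an apparent peak governed by $t$. By (6), the true density may have no peak at all.

**Lemma 1 (Distance between mixtures).** Let $\bar p$ be a density for $(Y,X,Z)$. Let $g,g'$ have mean zero under $\bar p$ and be bounded by $1/2$. Draw $\sigma$ uniformly, then draw $n$ observations with $W$ uniform and conditional density $\bar p\,(1+U_\sigma(W)g)$. Call their law $\mathbb P$, and define $\mathbb P'$ from $g'$. If $k\ge n$, then
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le 8e^3\,\frac{n^2}{k}\,\|g\otimes g-g'\otimes g'\|^2_{L_2(\bar p\otimes\bar p)} .$$

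**Theorem 1 (Lower bound for a pair).** For all indices $\lambda,\lambda'$ there is $c>0$ such that, for large $n$,
$$\inf_{\hat\psi}\ \sup_{P\in\mathcal P_\lambda\cup\mathcal P_{\lambda'}}\mathbb E_P|\hat\psi-\psi(y_0)|\ge c\,n^{-R(\lambda,\lambda')} .$$

## 4 A compatibility-based estimator

We now show that Thm. 1 describes every obstruction. We estimate the terms of an expansion of (1), together with the size of each nuisance at each resolution. We then select the most favorable law compatible with these estimates.

**Outcome weights.** Take a bounded kernel supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\max_{\Lambda_0}\gamma\rceil$. Let $K_h$ be its rescaling at $y_0$ with bandwidth $h$ and integral one, for $h=h_02^{-i}$ and $0\le i\le\log_2n$. Let $\mathcal K$ consist of the constant $1$, all $K_h$, and all differences $K_h-K_{2h}$ on this grid. Put $H_K=\max(1,\|K\|_2^2)$.

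**Covariate resolutions.** Level $j\ge0$ is the dyadic partition of $[0,1]^q$ into $k_j=2^{qj}k_0$ cubes, where $n\le k_0<2^qn$. Put $\ell_j=1+\log_n(k_j/k_0)$, so that $\ell_0=1$ and $k_j\asymp n^{\ell_j}$.

Fix an integer $M\ge q\max(1,\max_{\Lambda_0}a)$. Let $\Pi_j$ be the $L_2$ projection onto piecewise polynomials of degree at most $M$ at level $j$. Set $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. These projections are uniformly bounded in sup norm. Taylor's theorem therefore gives, for $K\in\mathcal K$ and $j\ge1$,
$$\|\Delta_j\nu_z\|_\infty\lesssim n^{-a\ell_j},\qquad \|\Delta_jf_z^K\|_\infty\lesssim n^{-b\ell_j}. \tag{7}$$
The same bounds hold with $\mathrm{Id}-\Pi_j$ in place of $\Delta_j$.

**Pilot.** From half the sample, form histograms $\hat\nu_z$ on $\asymp\sqrt n$ dyadic cubes, clipped to $[c_0,L]$. By Bernstein's inequality there is $\eta>0$ such that, uniformly over the classes and with probability at least $1-1/n$,
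$$\max_z\|\hat\nu_z-\nu_z\|_\infty\le n^{-\eta}. \tag{8}$$

**Lemma 2 (Expansion into blocks).** For each $K\in\mathcal K$, the pilot determines a list of $\lessapprox1$ functionals, called blocks, of the form
$$I=\int\omega\prod_{i=0}^m\Delta_{j_i}g_i\,dw,\qquad g_0\in\{f_0^K,f_1^K\},\quad g_1,\dots,g_m\in\{\nu_0,\nu_1\}.$$
Here $1\le m\le\lceil1/\eta\rceil$, all $j_i\le\bar j=O(\log n)$, and $\omega$ is known, uniformly bounded and constant on level-0 cubes. For every law in $\bigcup_{\lambda\in\Lambda_0}\mathcal P_\lambda$ that satisfies (8), the blocks sum to $\Psi[K]+O(1/n)$.

For a block, let $i^*$ index a factor of highest level, and define
$$\mathrm{cost}(I)=1+\sum_{i\ne i^*}(\ell_{j_i}-1).$$
Write $H_g=H_K$ for $g=f_z^K$, and $H_g=1$ for $g=\nu_z$.

**Lemma 3 (Estimates of blocks and of roughness).** There are statistics $\hat I$, $\hat N_j(g)$ and a constant $c_1$ with the following property. Under every law in $\bigcup_{\lambda\in\Lambda_0}\mathcal P_\lambda$, with probability at least $1-1/n$,
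$$|\hat I-I|\le(\log n)^{c_1}\big(H_K\,n^{\mathrm{cost}(I)-2}\big)^{1/2}, \tag{9}$$
$$\big|\hat N_j(g)-\|\Delta_jg\|_2\big|\le(\log n)^{c_1}\big(H_g^2\,n^{\ell_j-2}\big)^{1/4}, \tag{10}$$
simultaneously for all $K\in\mathcal K$, all blocks, all $g\in\{\nu_0,\nu_1,f_0^K,f_1^K\}$ and all $1\le j\le\bar j$.

**Definition 3 (Adaptive LTE estimator).** Call a law $Q$ *compatible* if its own functionals satisfy (8)–(10). Given $\rho$, consider all pairs $(\lambda',Q)$ with $\lambda'\in\Lambda$ and $Q\in\mathcal P_{\lambda'}$ compatible. Choose one for which $\rho(\lambda')$ is within $1/\log n$ of the supremum, and output $\psi_Q(y_0)$. Output $0$ if there is no such pair.

### 4.1 Asymptotic convergence

Blocks of low cost are accurately estimated. The next lemma gives conditions under which all other blocks are small.

**Lemma 4 (Blocks of high cost).** Let $P\in\mathcal P_\lambda$, $K\in\mathcal K$, $0<r\le4a$, $\kappa\ge1$ and $B_0\ge0$. Suppose that positive functions $A,B$ on $[1,\infty)$ satisfy:

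1. $A(\ell)/\ell$ and $B(\ell)/\ell$ are nonincreasing, while $A(\ell)+\ell/4$ and $B(\ell)+\ell/4$ are nondecreasing.
2. $B\le A+B_0$ everywhere, and $A+B\ge r$ on $[\kappa,\infty)$.
3. For both $z$ and $1\le j\le\bar j$, we have $\|\Delta_j\nu_z\|_2\lessapprox n^{-A(\ell_j)}$, $\|\Delta_jf_z^K\|_2\lessapprox n^{-B(\ell_j)}$ and $\|f_z^K\|_\infty\lesssim n^{-B_0}$.

Then $|I|\lessapprox n^{-r}$ for every block of $K$ with $\mathrm{cost}(I)>\kappa$.

**Lemma 5 (Compatible laws have close targets).** Let $\lambda,\lambda'\in\Lambda_0$. If $P\in\mathcal P_\lambda$ and $Q\in\mathcal P_{\lambda'}$ are both compatible, then
$$|\psi_P(y_0)-\psi_Q(y_0)|\lessapprox n^{-R(\lambda,\lambda')}.$$

**Theorem 2 (All attainable rates).** A function $\rho:\Lambda\to(0,\infty)$ is attainable if and only if
$$\min\{\rho(\lambda),\rho(\lambda')\}\le R(\lambda,\lambda')\qquad\text{for all }\lambda,\lambda'\in\Lambda. \tag{11}$$
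When (11) holds, the estimator of Def. 3 attains $\rho$.

Thus $r^*(\lambda)$ is the minimax exponent of $\mathcal P_\lambda$, and the union of two classes has exponent $\min\{r^*(\lambda),r^*(\lambda'),R(\lambda,\lambda')\}$. For $\gamma=2$, the exponent $2/(d+4)$ of [1] is achievable exactly when $a+b\ge2/(d+4)$.

**Corollary 1 (Adaptation at logarithmic cost).** The function $r^*$ is attainable on $\Lambda$ if its members share $\gamma$, if they share $a+b$, or if none is rough.

**Corollary 2 (Sharp price of adaptation).** Fix $\bar\gamma>0$, and put
$$\bar r=\frac{\bar\gamma}{2\bar\gamma+d},\qquad \phi(r)=\frac{2r}{3-r/\bar r}.$$

(i) If $\gamma\le\bar\gamma$ throughout $\Lambda$, then $\phi\circ r^*$ is attainable.

(ii) For every $r\in(0,\bar r)$ there are two classes, with $\gamma'<\gamma=\bar\gamma$ and $a=a'$, that each have minimax exponent $r$ and whose union has minimax exponent $\phi(r)<r$.

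In particular, two thirds of the minimax exponent can always be retained. Letting $r\to0$ shows that no larger universal fraction can.

**Corollary 3 (No local adaptation in the rough region).** If the interior of $\Lambda$ in $\mathbb R^3$ contains a rough index, then $r^*$ is not attainable on $\Lambda$.

### 4.2 Smooth conditional densities

Let $\mathcal P^\circ_\lambda$ consist of the laws in $\mathcal P_\lambda$ that also satisfy $\sup_{x,z,w}\|p(\cdot,x,z,w)\|_{\mathcal H^\gamma}\le L$.

**Theorem 3 (Conditional smoothness restores adaptation).** The minimax exponent of $\mathcal P_\lambda^\circ$ is
$$r^\circ(\lambda)=\min\Big\{\frac1{2+d/\gamma},\ \frac{2(a+b)}{1+2(a+b)+bd/\gamma}\Big\}.$$
A single estimator has risk $\lessapprox n^{-r^\circ(\lambda)}$ on $\mathcal P^\circ_\lambda$ for all $\lambda\in\Lambda_0$.

## 5 Examples

Take $d=1$. In each row below, $\lambda$ has the smoothness $\gamma=2$ used in [1] and $a+b=2/7$. The class $\lambda'$ has a Lipschitz LTE density. Every class listed has minimax exponent $1/3$.

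| $\lambda$ | $\lambda'$ | Exponent on the union |
|---|---|---|
| $(2,\ 1/6,\ 5/42)$ | $(1,\ 1/6,\ 1/6)$ | $4/13$ |
| $(2,\ 3/14,\ 1/14)$ | $(1,a',b')$ with $a'\ge b'\ge1/4$ | $4/13$ |
| $(2,\ 1/7,\ 1/7)$ | $(1,a',b')$ with $a'\ge b'\ge1/4$ | $1/3$ |

The first row is the pair from Corol. 2 with $\bar\gamma=2$ and $r=1/3$. With six covariates, $\lambda'$ just says that all functions in Assumption 2 are Lipschitz.

In the second row, $S=\{\pi,\theta\}$ gives $r_\times=r_\pi=r_\theta=4/13$, which matches (4). The loss persists however smooth the nuisances of $\lambda'$ are.

In the third row, hiding both perturbations in $\lambda$ gives $r_\pi=4/11>1/3$. Every other choice has $u+v>1/3$ and hence $r_\times>1/3$. There is no loss, although the smallest class of our scale containing both has exponent $4/13$. So the cost of adaptation depends on $a$ and $b$ separately, even though the minimax exponent depends only on their sum.

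## 6 Conclusion

We found all pointwise rate exponents that one estimator of the LTE density can attain over compact ranges of the Hölder classes of Sec. 2. When nuisances may be rough, no bandwidth selector or higher-order correction is minimax over both kinds of smoothness. Smoothness of the conditional densities in the outcome removes this obstruction.

We have not optimized the logarithmic factors. The estimator searches over laws and is not meant as a practical algorithm. The characterization does not cover integrated losses, covariate densities rougher than the propensity, or gains from outcome regressions smoother than the propensity.

# Appendix

## A Proofs for Sec. 3

**Proof of Lemma 1.** Condition on $W_1,\dots,W_n$, whose law is the same under $\mathbb P$ and $\mathbb P'$. The data in different cubes are then independent. Write $V_i=(Y_i,X_i,Z_i)$. In a cube with $N$ observations, the likelihood ratio with respect to $\bar p^{\otimes N}$ is
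$$\mathcal L=\sum_{E\subseteq\{1,\dots,N\},\ |E|\text{ even}}\ \prod_{i\in E}\chi_i\,g(V_i),$$
where $\chi_i\in[-1,1]$ is the value of the rescaled bump at $W_i$. The corresponding ratio $\mathcal L'$ is at least $2^{-N}$.

Put $\Gamma=\|g^{\otimes2}-g'^{\otimes2}\|$. For even $m\ge2$, telescoping over pairs gives
$$\|g^{\otimes m}-g'^{\otimes m}\|\le(m/2)\,2^{-(m-2)}\,\Gamma\le\Gamma .$$
The terms of $\mathcal L-\mathcal L'$ for distinct $E$ are orthogonal, and there are at most $2^N$ of them. The chi-square divergence in the cube, and hence its KL divergence, is therefore at most $4^N\mathbb 1\{N\ge2\}\Gamma^2$.

Since $N\sim\mathrm{Bin}(n,1/k)$ and $k\ge n$,
$$\mathbb E\big[4^N\mathbb 1\{N\ge2\}\big]\le\mathbb E\Big[\tbinom N2 4^N\Big]=\tbinom n2(4/k)^2(1+3/k)^{n-2}\le8e^3(n/k)^2 .$$
Sum over the $k$ cubes. ∎

**Proof of Theorem 1.** We use Le Cam's bound in the following form. Suppose the target is constant under each of two priors, the two values differ by $\Delta$, and the data laws have KL divergence at most $1/2$. Then the maximal risk is at least $\Delta/4$.

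Put $\gamma_-=\min(\gamma,\gamma')$. Call the class with the larger $\gamma$ the *flat class*, breaking ties arbitrarily. Below, $c$ is a sufficiently small constant.

*The exponent $1/(2+D)$.* Take $\epsilon=\delta=0$ and $h=n^{-1/(2\gamma_-+d)}$ in (5). Use $t=0$ in the flat class and $t=ch^{\gamma_-}$ in the other. Both laws lie in their classes. The KL divergence is $\lesssim nc^2h^{2\gamma_-+d}=c^2$, and the targets differ by $cn^{-1/(2+D)}$.

*The other exponents.* By symmetry, it remains to treat $r=r_S(\lambda,\lambda')<1/(2+D)$. With $u,v$ from Def. 2, set
$$\ell=\frac r{u+v},\qquad k=\lceil n^{\ell/q}\rceil^q,\qquad h=n^{-r/\gamma_-},\qquad \epsilon=ck^{-u},\qquad\delta=ck^{-v}.$$
Rearranging the definitions gives
$$\begin{aligned}
r\ge r_\times&\iff 2-\ell-2r-rD\le0,\\
r\ge r_\pi&\iff 2-\ell-4u\ell\le0,\\
r\ge r_\theta&\iff 2-\ell-4v\ell-2rD\le0 .
\end{aligned}\tag{12}$$
The first line yields $\ell\ge2-(2+D)r>1$, so $k\ge n$.

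Use parameters $(\epsilon,\delta,t)$ for $\lambda$ and $(\epsilon',\delta',t)$ for $\lambda'$, each with uniform $\sigma$, where
$$\epsilon'=\epsilon\,\mathbb 1\{\pi\notin S\},\qquad \delta'=-\delta\,\mathbb 1\{\theta\notin S\}.$$
By (6), $F$ is affine in $t$ with slope in $[1,2]$. Its zero is some $t^*\asymp\epsilon\delta$ for the first family, and is $0$ or $-t^*$ for the second. Choose the common $t$ so that $F=0$ in the flat class. In the other class,
$$|F|\asymp\epsilon\delta\asymp c^2n^{-r}=c^2h^{\gamma_-}.$$

*Membership.* We have $\|\varphi_h\|_{\mathcal H^{\gamma_-}}\lesssim h^{-\gamma_-}$, so both LTE densities have the required smoothness. Also $\|U_\sigma\|_{\mathcal H^\alpha}\lesssim k^{\alpha/q}$. Since $u\ge a\ge b$ and $v\ge b$, (5) shows that the first family lies in $\mathcal P_\lambda$. If $\epsilon'\ne0$ then $u\ge a'\ge b'$, and if $\delta'\neq0$ then $v\ge b'$. So the second family lies in $\mathcal P_{\lambda'}$.

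*Distance.* Both families have the form of Lemma 1, with
$$\bar p=p_0+\tfrac14xz\,t\varphi_h\ge\tfrac18,\qquad g=\epsilon s_1+\delta s_2,\qquad g'=\epsilon's_1+\delta's_2 .$$
Here $s_1=(2z-1)p_0/\bar p$ and $s_2=xz\varphi_h/(4\bar p)$. They have mean zero, $|s_1|\le3$, $|s_2|\le2$ and $\|s_2\|^2\lesssim h^d$. Expanding,
$$g^{\otimes2}-g'^{\otimes2}=(\epsilon^2-\epsilon'^2)s_1^{\otimes2}+(\epsilon\delta-\epsilon'\delta')(s_1\otimes s_2+s_2\otimes s_1)+(\delta^2-\delta'^2)s_2^{\otimes2}.$$
Therefore
$$\mathrm{KL}\lesssim\frac{n^2}{k}\Big(\epsilon^2\delta^2h^d+\mathbb 1\{\pi\in S\}\,\epsilon^4+\mathbb 1\{\theta\in S\}\,\delta^4h^{2d}\Big). \tag{13}$$
By (12) and the definition of $r_S$, this is $\lesssim c^4$. Le Cam's bound gives risk $\gtrsim n^{-r}$. ∎

## B Proofs for Sec. 4

### B.1 Expansion and statistics

**Proof of Lemma 2.** With $T=\lceil1/\eta\rceil$,
$$\frac1{\nu_z}=\sum_{i<T}\frac{(\hat\nu_z-\nu_z)^i}{\hat\nu_z^{\,i+1}}+\frac{(\hat\nu_z-\nu_z)^T}{\hat\nu_z^T\,\nu_z}.$$
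Under (8), the last term is $O(1/n)$. Substitute into (1) and multiply out. This gives a bounded number of integrals $\int\omega g_0\cdots g_m$ with $1\le m\le T$. Each $\omega$ is a constant times a power of $\hat\nu_z$.

Choose $\bar j=O(\log n)$ with $b\ell_{\bar j}\ge1$ throughout $\Lambda_0$. Replacing each $g_i$ by $\Pi_{\bar j}g_i=\sum_{j\le\bar j}\Delta_jg_i$ changes each integral by $O(1/n)$. Multiplying out again gives $O((\log n)^{T+1})$ blocks. ∎

**Proof of Lemma 3.** Condition on the pilot. Split the other half of the sample into $\lceil16\log n\rceil$ groups. Split each group into $T+1$ folds of size $n'\asymp n/\log n$.

Define the mark $\zeta=\mathbb 1\{Z=z\}$ for $g=\nu_z$, and $\zeta=K(Y)\mathbb 1\{X=1,Z=z\}$ for $g=f_z^K$. Let $\Delta_j(w,w')$ be the kernel of $\Delta_j$. The average of $\zeta\Delta_j(\cdot,W)$ over a fold equals $\Delta_jg+e$, where $e$ has mean zero.

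Since $p\le L$, we have $\mathbb E[\zeta^2G(W)^2]\lesssim H_g\|G\|_2^2$ for every $G\in L_2$. Moreover $\Delta_j$ is an orthogonal projection and $\|\Delta_j(w,\cdot)\|_2^2\lesssim k_j$. Hence
$$\mathbb E\Big(\int eG\Big)^2\lesssim \frac{H_g\|G\|_2^2}{n'},\qquad \sup_w\mathbb E\,e(w)^2\lesssim\frac{H_gk_j}{n'}. \tag{14}$$

*Blocks.* Within a group, estimate each factor of $I$ from its own fold and integrate the product. The error is the sum, over nonempty $E\subseteq\{0,\dots,m\}$, of
$$\int\omega\prod_{i\notin E}\Delta_{j_i}g_i\prod_{i\in E}e_i .$$
The deterministic factors are bounded. Apply the first bound of (14) to one member of $E$, conditionally on the other folds, choosing $i^*$ if $i^*\in E$. Apply the second bound and independence to the remaining members. Only $g_0$ can have $H_g>1$, and every $k_j\ge n$. The mean squared error is thus
$$\lessapprox\frac{H_K}{n}\prod_{i\ne i^*}\frac{k_{j_i}}n\asymp H_K\,n^{\mathrm{cost}(I)-2}.$$

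*Roughness.* Put $N=\|\Delta_jg\|_2$ and $\varsigma=(H_g^2k_j/n'^2)^{1/4}$. Let $\hat E$ be the inner product of the estimates of $\Delta_jg$ from two folds. By (14),
$$\mathbb E(\hat E-N^2)^2\lesssim H_gN^2/n'+\varsigma^4\le\varsigma^2N^2+\varsigma^4 .$$
So $|\hat E-N^2|\lesssim\varsigma N+\varsigma^2$ with probability at least $3/4$. We also have
$$\big|\hat E_+^{1/2}-N\big|\le\min\big\{|\hat E-N^2|^{1/2},\ |\hat E-N^2|/N\big\}.$$
Use the first term when $N\le\varsigma$ and the second otherwise. On that event, $|\hat E_+^{1/2}-N|\lesssim\varsigma$.

*Medians.* For suitable $c_1$, each group estimate is within half its tolerance in (9) or (10) with probability at least $3/4$. By Hoeffding's inequality, the median over groups fails with probability at most $n^{-2}$. A union bound covers all $\lessapprox1$ statistics.

Finally, round the medians to multiples of $1/n$, which keeps them within tolerance. The pilot and the statistics then take countably many values, so the selection in Def. 3 is measurable. ∎

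### B.2 Proofs for Sec. 4.1

**Proof of Lemma 4.** Let $j^*=j_{i^*}$, and let $j'$ be the highest level among the other factors. Write $\ell^*=\ell_{j^*}$ and $\ell'=\ell_{j'}$. Since $\mathrm{cost}(I)>1$, we have $j^*\ge j'\ge1$. Put
$$\bar\ell=\max(\ell',\kappa)\le\mathrm{cost}(I),\qquad \mu=r/\bar\ell .$$
For $1\le\ell\le\ell'$, conditions 1 and 2 give
$$A(\ell')+B(\ell)\ge\frac{\ell}{\bar\ell}\{A(\bar\ell)+B(\bar\ell)\}\ge\mu\ell. \tag{15}$$
For the same $\ell$, using $a\ge r/4$ and $\ell^2\ge4(\ell-1)$,
$$a\ell\ge r(\ell-1)/\ell\ge\mu(\ell-1). \tag{16}$$

Let $G=\omega\prod_{i\ne i^*}\Delta_{j_i}g_i$. It is a polynomial of bounded degree on each level-$j'$ cube. If $j^*>j'$, Taylor's theorem and equivalence of norms on such polynomials give
$$\|\Delta_{j^*}G\|_2\le\|G-\Pi_{j^*-1}G\|_2\lesssim2^{-(M+1)(j^*-j')}\|G\|_2\le n^{-(\ell^*-\ell')/4}\|G\|_2 .$$
The resulting bound is trivial if $j^*=j'$.

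Now $I=\langle\Delta_{j^*}g_{i^*},\Delta_{j^*}G\rangle$. By conditions 1 and 3,
$$|I|\lessapprox n^{-B(\ell')}\|G\|_2\ \text{ if }i^*=0,\qquad |I|\lessapprox n^{-A(\ell')}\|G\|_2\ \text{ if }i^*\ne0 .$$
We bound one factor of $G$, with index $i^\circ$, in $L_2$, and all others in sup norm. There are three cases.

- If $i^*=0$, take $i^\circ$ at level $j'$. The factors $i^*,i^\circ$ contribute the exponent $B(\ell')+A(\ell')$.
- If $i^*\ne0$ and $j_0\ge1$, take $i^\circ=0$. They contribute $A(\ell')+B(\ell_{j_0})$.
- If $j_0=0$, take $i^\circ$ at level $j'$. Together with $\Delta_0g_0$, they contribute $2A(\ell')+B_0\ge A(\ell')+B(\ell')$.

By (15), the contribution is at least $\mu\ell_{j_{i^\circ}}$ in every case.

Each remaining factor has the form $\Delta_{j_i}\nu_z$. It contributes at least $\mu(\ell_{j_i}-1)$, by (7) and (16) if $j_i\ge1$, and by boundedness if $j_i=0$. The total exponent is at least $\mu\cdot\mathrm{cost}(I)\ge r$. ∎

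**Proof of Lemma 5.** Put $r=R(\lambda,\lambda')$ and $\kappa=2-(2+D)r$. Then $\kappa\ge1$ and $rD\le1-2r$. Choose a grid bandwidth $h\asymp n^{-r/\min(\gamma,\gamma')}$, and let $K\in\{1,K_h\}$. Then $H_K\lesssim n^{rD}$.

If $\mathrm{cost}(I)\le\kappa$, then (9) gives $|I(P)-I(Q)|\lessapprox n^{-r}$. We show that every other block is $\lessapprox n^{-r}$ under $P$. The argument for $Q$ is symmetric.

The norms of the components of $P$ can be bounded in two ways. One is (7) for $P$. The other is (7) for $Q$ combined with (10) for both laws. Taking the better bound gives condition 3 of Lemma 4 with $B_0=0$ and
$$A(\ell)=\max\Big\{a\ell,\ \min\Big(a'\ell,\frac{2-\ell}4\Big)\Big\},\qquad B(\ell)=\max\Big\{b\ell,\ \min\Big(b'\ell,\frac{2-\ell-2rD}4\Big)\Big\}.$$
Each affine piece satisfies condition 1, because $rD\le1$, and maxima and minima preserve it. We have $B\le A$ because $b\le a$ and $b'\le a'$. Also $r\le r_{\{\pi,\theta\}}(\lambda,\lambda')\le2(a+b)\le4a$.

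It remains to show that $A+B\ge r$ on $[\kappa,\infty)$. Suppose that $A(\ell)+B(\ell)<r$ at some $\ell\ge\kappa$. Put $\pi$ in $S$ if $(2-\ell)/4<a'\ell$, and put $\theta$ in $S$ if $(2-\ell-2rD)/4<b'\ell$. With $u,v$ from Def. 2, we have $A(\ell)\ge u\ell$ and $B(\ell)\ge v\ell$. Hence
$$\kappa\le\ell<\tilde\ell\equiv r/(u+v).$$
We apply the equivalences (12), which also hold with strict inequalities, at $\tilde\ell$.

- The inequality $\tilde\ell>\kappa$ gives $r>r_\times$.
- If $\pi\in S$, then $(2-\ell)/4+v\ell<r$. As $r<1/2$, this forces $v<1/4$. The left side is therefore decreasing, and the inequality holds at $\tilde\ell$. There it reads $2-\tilde\ell<4u\tilde\ell$, so $r>r_\pi$.
- If $\theta\in S$, then $u\ell+(2-\ell-2rD)/4<r$. As $r\le(1-rD)/2$, this forces $u<1/4$. The inequality again holds at $\tilde\ell$. There it reads $2-\tilde\ell-2rD<4v\tilde\ell$, so $r>r_\theta$.

Thus $r>r_S(\lambda,\lambda')$, contradicting (2). Lemma 4 applies.

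Summing the blocks gives $|\Psi_P[K]-\Psi_Q[K]|\lessapprox n^{-r}$ for both weights. Under either law, (1) gives $\Psi[1]\ge c_0$, $|\Psi[K_h]|\lesssim1$ and
$$\big|\Psi[K_h]/\Psi[1]-\psi(y_0)\big|\lesssim h^{\min(\gamma,\gamma')}\asymp n^{-r}.$$
The claim follows. ∎

**Proof of Theorem 2.** If (11) fails for a pair, an estimator attaining $\rho$ would contradict Thm. 1.

Suppose (11) holds, and let the true law be $P\in\mathcal P_\lambda$. With probability at least $1-2/n$, $P$ is compatible. The selected pair $(\lambda',Q)$ then has $\rho(\lambda')\ge\rho(\lambda)-1/\log n$. By (11), $R(\lambda,\lambda')\ge\rho(\lambda)-1/\log n$. Lemma 5 bounds the error by $\lessapprox n^{-\rho(\lambda)}$.

The error never exceeds $L$, and $\rho(\lambda)\le R(\lambda,\lambda)<1/2$. The remaining event therefore contributes a negligible $2L/n$. ∎

**Proof of Corollary 1.** In the first two cases, the right side of (4) equals $\min\{r^*(\lambda),r^*(\lambda')\}$. In the third, both $a+b$ and $a'+b'$ are at least $1/(2+D)$. The right side of (4) is then $1/(2+D)$, which again equals that minimum. Apply Thm. 2. ∎

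**Proof of Corollary 2.** (i) Let $r=\min\{r^*(\lambda),r^*(\lambda')\}\le\bar r$. By (3), $2+D\le1/r$, and both $1/(a+b)$ and $1/(a'+b')$ are at most $2/r-1/\bar r$. So (4) gives $R(\lambda,\lambda')\ge\min\{r,\phi(r)\}=\phi(r)$. Since $\phi$ is increasing, (11) holds for $\phi\circ r^*$.

(ii) Put $s=r/(2-r/\bar r)\in(r/2,r)$, and take
$$\lambda=\Big(\bar\gamma,\ \frac r2,\ s-\frac r2\Big),\qquad \lambda'=\Big(\frac{dr}{1-2r},\ \frac r2,\ \frac r2\Big).$$
Then $r^*(\lambda)=r^*(\lambda')=r$ and $2+D=1/r$. For $S=\{\theta\}$ we have $u=r/2$ and $u+v=s$, so $r_\times=\phi(r)$.

The inequality $r_\theta\le r_\times$ is equivalent to $s\ge2r^2$. It holds because $\bar r<1/2$ gives $s\ge r/(2-2r)\ge2r^2$. Hence $R(\lambda,\lambda')\le\phi(r)$, and the bound in (i) gives equality. ∎

**Proof of Corollary 3.** Choose a rough interior index $\lambda'$ at which $r_\pi\ne r_\theta$, with exponents evaluated at $(a',b',d/\gamma')$. This is possible because roughness is an open condition and equality holds only on a surface. Since $2/r_\times=1/r_\pi+1/r_\theta$, either $r_\theta<r_\times$ or $r_\pi<r_\times$.

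In the first case, lower $b'$ slightly and take $S=\{\theta\}$. In the second, lower $a'$ slightly and take $S=\{\pi\}$. Then raise $\gamma'$ so that $d/\gamma+1/(a+b)$ is unchanged. This gives a rough $\lambda\in\Lambda$ with $r^*(\lambda)=r^*(\lambda')$. By continuity,
$$R(\lambda,\lambda')\le r_S(\lambda,\lambda')=r_\times(a,b,d/\gamma')<r_\times(a',b',d/\gamma')=r^*(\lambda').$$
So $r^*$ violates (11). ∎

### B.3 Proof for Sec. 4.2

**Proof of Theorem 3.** Write $s=a+b$ and $D=d/\gamma$.

*Lower bound.* The first construction in the proof of Thm. 1 lies in $\mathcal P_\lambda^\circ$ and gives the exponent $1/(2+D)$. Suppose now that $r=2s/(1+2s+Db)<1/(2+D)$. Then $\ell=r/s$ satisfies
$$\ell=2-2r-Db\ell\ge2-(2+D)r>1 .$$
Repeat the second construction with $\lambda'=\lambda$, $S=\emptyset$ and this $\ell$, but take $h=k^{-b/\gamma}$. Then $|t|\lesssim\delta=ch^\gamma$, so all the laws lie in $\mathcal P_\lambda^\circ$. By (13),
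$$\mathrm{KL}\lesssim c^4n^2k^{-1-2s-Db}\le c^4 .$$
The targets differ by $\asymp c^2n^{-r}$.

*Upper bound.* Use Def. 3 with $\Lambda=\Lambda_0$, $\rho=r^\circ$ and the classes $\mathcal P^\circ_\lambda$. As in the proof of Thm. 2, it suffices to show that compatible laws $P\in\mathcal P^\circ_\lambda$ and $Q\in\mathcal P^\circ_{\lambda'}$ have targets within $\lessapprox n^{-r}$, where $r=\min\{r^\circ(\lambda),r^\circ(\lambda')\}$.

For a grid bandwidth $h$, define $\tau$ by $(h_0/h)^d=n^\tau$. Let $h_*$ be the smallest grid bandwidth with $\tau\le rd/\min(\gamma,\gamma')$. Its smoothing bias is $\lesssim n^{-r}$ under both laws. We have
$$K_{h_*}=K_{h_0}+\sum_{h_*\le h<h_0}(K_h-K_{2h}).$$
It is enough to prove $|\Psi_P[K]-\Psi_Q[K]|\lessapprox n^{-r}$ for each summand $K$ and for $K=1$. Assign $\tau=0$ to the weights $1$ and $K_{h_0}$.

For each such weight, $H_K\lesssim n^\tau$ and $\kappa\equiv2-2r-\tau\ge1$. Blocks with cost at most $\kappa$ are handled by (9).

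For the other blocks, conditional smoothness gives $\|f_z^K\|_\infty\lesssim n^{-\tau/D}$ under $P$. Apply Lemma 4 with
$$A(\ell)=a\ell,\qquad B(\ell)=\max(b\ell,\tau/D),\qquad B_0=\tau/D .$$
Conditions 1 and 3 hold, as do $B\le A+B_0$ and $r\le2s\le4a$.

Suppose $A(\ell)+B(\ell)<r$ for some $\ell\ge\kappa$. Then $\ell<r/s$ and $\tau<D(r-a\ell)$, so
$$2-2r\le\ell+\tau<Dr+(1-aD)\ell .$$
If $aD\ge1$, this contradicts $(2+D)r\le1$. If $aD<1$, the right side is less than $r(1+Db)/s$, which contradicts $r\le2s/(1+2s+Db)$.

Lemma 4 therefore applies to $P$. It applies to $Q$ in the same way, with the indices of $\lambda'$. Summing over blocks and weights, and taking the ratio as in Lemma 5, completes the proof. ∎
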